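# Convex vocabularies and the aggregation of prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex vocabulary divides an open convex set $X\subseteq\mathbb R^d$ into convex regions, one for each word. We study anonymous rules that aggregate the vocabularies of a committee of any size into a convex vocabulary, under two standard axioms: reinforcement and overwhelming majority. On the line, both the mean and the median qualify. For $d\ge2$ we consider rich domains, where, roughly, any two words can share a movable border anywhere and any three words can meet at a movable junction. On such a domain, a rule exists if and only if every vocabulary is generated by weighted prototypes. Up to ties, every rule averages the prototypes. In a bounded planar region, the small perturbations of a generic vocabulary can be aggregated if and only if no word is surrounded by other words.

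## 1. Introduction

Many classifications depend on more than one attribute. A course grade combines several exams. Blood pressure is rated from two readings. Soils are named by their shares of sand and clay, and colors by their position in a three-dimensional space. The people who use these words often disagree about where one ends and the next begins.

LiCalzi and Yasar (2026) ask how such disagreements can be settled when there is a single attribute. Their words are intervals. They characterize the rules that choose each collective endpoint as an order statistic of the individual endpoints, and they study majorities and strategy-proofness. Their analysis rests on the linear order. This paper takes up the problem for two or more attributes.

The natural counterpart of an interval is a convex set. Convexity is the basic postulate in the theory of conceptual spaces (Gärdenfors, 2000). That theory also entertains a stronger hypothesis: each word has a *prototype*, and an object takes the name of the nearest one. If words may differ in breadth, the resulting partitions are the power diagrams (Aurenhammer, 1987a). Many convex partitions are not of this form.

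We show that aggregation leads from the weaker hypothesis to the stronger one. Our two axioms say that a name adopted by two committees survives their merger, and that a large enough group of identical agents prevails on any given object. Neither mentions distances, scores or prototypes. Yet, on a rich domain in dimension at least two, they can be met only if *every individual vocabulary* comes from weighted prototypes. Moreover, up to ties, the only way to meet them is to average the prototypes. We do not assume separability, neutrality, or continuity in the reports.

The axioms, and the method of separating convex sets of committees, come from Smith (1973), Young (1975) and Myerson (1995), who derive scoring rules with the help of neutrality. Gilboa and Schmeidler (2003) replace neutrality with a diversity condition on rankings; see also Pivato (2013). These results concern one collective choice at a time. Here there is one choice for each object, and the difficulty is to show that convexity forces the scores to be affine in the object.

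The closest results are the weighted-average theorems of Billot et al. (2005), Baucells and Shapley (2008), and Hamze Bajgiran and Owhadi (2021). With two words and $X=\mathbb R^d$, reinforcement is essentially the weak averaging axiom of the last paper, so that case should be credited to this literature. Our Lemma 2 adapts its main device. With more words, borders are only pieces of hyperplanes, different agents have different pairs of adjacent words, and vocabularies come with no linear representation.

Prototypes have received other foundations. Azrieli and Lehrer (2007) characterize power diagrams by how one agent's classification varies with the set of available categories. Jäger et al. (2011) obtain them from communication under a given distance. Amornbunchornvej and Chaidee (2026) assume prototypes and study where agents agree. Without any geometry, aggregating classifications object by object leads to dictatorship results (Maniquet and Mongin, 2016).

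Section 2 presents the model. Section 3 gives the characterization and shows that monotone grading schemes with at least three grades and at least two attributes cannot be aggregated under our axioms. Section 4 drops richness and considers agents in the plane who almost agree. Section 5 shows that one movable border is enough to lose two attractive properties of the median. The longer proofs are in the Appendix.

## 2. Setup

### 2.1 An example

**Example 1.** A course has two exams, with marks $(x_1,x_2)\in(0,100)^2$. Three examiners must decide who passes. The first requires $x_1>50$, the second $x_2>50$, and the third $x_1+x_2>120$.

With one exam, voting on each student would yield the median threshold. Here a majority passes $(56,56)$ and $(90,34)$ but fails their midpoint $(73,45)$, so the collective word *pass* is not convex. The examiners could instead add their margins $x_1-50$, $x_2-50$ and $x_1+x_2-120$. This passes a student when $x_1+x_2>110$.

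Now allow a third grade. An examiner proposes *fail* if $x_1<50$, *honors* if both marks exceed $50$, and *pass* otherwise. All three words are convex. We shall see that no rule satisfying our axioms can accept this proposal along with the other monotone schemes.

### 2.2 The model

Let $X$ be a nonempty open convex subset of $\mathbb R^d$, whose points are *objects*. Let $W$ be a finite set of at least two *words*. A *vocabulary* $V=(V_w)_{w\in W}$ is a family of pairwise disjoint open convex subsets of $X$ whose union is dense in $X$. The set $V_w$ is the *extent* of $w$, and $w$ is *active* if $V_w\neq\emptyset$. When $x\in V_w$, we say that $V$ gives $x$ the *name* $w$.

An open convex set is the interior of its closure. Hence

$$\text{an open subset of $X$ that meets no extent other than $V_w$ is contained in $V_w$.}\tag{1}$$

In particular, $V_w\subseteq V'_w$ for all $w$ implies $V=V'$. Also, an unnamed object lies in the closures of two extents, so the unnamed objects lie in finitely many hyperplanes. They may be assigned by any convention.

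If $V$ names all objects in a set $E$, we say that $V'$ *agrees with $V$ on $E$* when it gives them the same names.

A *domain* $\mathcal D$ is a set of vocabularies. A *committee* is a nonempty finite multiset of members of $\mathcal D$. We write $A+B$ for the merger of two committees, $nA$ for $n$ copies of $A$, and $V$ for the committee with the single member $V$. A *rule* $f$ maps each committee to a vocabulary, which need not belong to $\mathcal D$. Anonymity is built into this definition.

Let $\mathrm{Aff}$ be the $(d+1)$-dimensional space of affine functions on $\mathbb R^d$.

## 3. Prototype vocabularies

A list of *scores* $h=(h_w)_{w\in W}$ in $\mathrm{Aff}$ *represents* $V$ if

$$V_w=\{x\in X: h_w(x)>h_u(x)\text{ for all }u\ne w\}\qquad\text{for every }w.$$

In this case $V$ is a *prototype vocabulary*. To explain the name, write $h_w(x)=2p_w\cdot x-|p_w|^2+r_w$. Then $x$ receives the word that minimizes $|x-p_w|^2-r_w$. The point $p_w$ is the prototype and the weight $r_w$ is the breadth of the word. A prototype need not lie in its own extent, and a representation is not unique.

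A rule $f$ is a *prototype rule* if one can choose scores $h^V$ representing each $V\in\mathcal D$ so that, with $h^A=\sum_{V\in A}h^V$,

$$x\in f(A)_w\quad\Longrightarrow\quad h^A_w(x)\ge h^A_u(x)\ \text{ for all }u.$$

This determines $f(A)$ unless two words have the same total score function. We call that a *tie*. Ties are broken *by priority* if, among words with the same total score function, only the first in a fixed order of $W$ is used.

For a committee with $n$ members, dividing $h^A$ by $n$ gives the collective prototype and breadth

$$\bar p_w=\frac1n\sum_i p^i_w,\qquad \bar r_w=\frac1n\sum_i r^i_w-\frac1n\sum_i|p^i_w-\bar p_w|^2 .$$

Thus a prototype rule averages the prototypes, and it narrows a word in proportion to their dispersion.

### 3.1 Axioms

The first property concerns an object on which two committees reach the same verdict.

**Reinforcement.** For all committees $A,B$ and every word $w$, $\;f(A)_w\cap f(B)_w\subseteq f(A+B)_w$.

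The second says that no committee can block a name against arbitrarily many identical opponents. The number needed may depend on the object and on all the vocabularies involved.

**Overwhelming majority.** If $V\in\mathcal D$, $x\in V_w$ and $A$ is a committee, then $x\in f(nV+A)_w$ for all sufficiently large $n$.

By (1), reinforcement implies $f(nA)=f(A)$. Taking $A=V$ in the second axiom then gives $f(V)=V$.

Both axioms are mild on the line. Suppose that the words have a common order, so that a vocabulary is a list of $m$ endpoints. Fix $0<\alpha_1\le\dots\le\alpha_m<1$ and use, for $n$ agents, the $p$-rule of LiCalzi and Yasar with positions $\lceil\alpha_kn\rceil$. Each endpoint for $A+B$ lies between those for $A$ and for $B$, which gives reinforcement. Overwhelming majority is immediate. The same holds for the mean rule.

### 3.2 Rich domains

A word is *present* at $x$ if the closure of its extent contains $x$. The *border* between $u$ and $v$ is the set of objects at which exactly these two words are present. A function $\ell\in\mathrm{Aff}$ *separates $u$ from $v$* if it is positive on $V_u$ and negative on $V_v$. When the border is nonempty, $\ell$ is unique up to a positive factor and vanishes on the border.

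An object is a *junction* of $u,v,w$ if exactly these words are present there, any two of them have a nonempty border, and the three borders span distinct hyperplanes.

Let $V\in\mathcal D$ have all words active. A list of nonempty borders of $V$ is *free* if these borders can be moved a little, independently, within $\mathcal D$. Formally, fix separating functions for them. For every finite set $E$ of objects named by $V$, we require that any affine functions close enough to these separate the same pairs of words in some $V'\in\mathcal D$ that agrees with $V$ on $E$. A junction is *free* if any two of its three borders form a free list.

**Richness.** A domain $\mathcal D$ is *rich* if:

1. for any two words, the objects that lie on a free border between them, in some member of $\mathcal D$, include a connected dense subset of $X$;
2. any three words have a free junction in some member of $\mathcal D$.

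Every domain that contains a rich domain is rich. Here are two examples.

**Example 2 (grading schemes).** Let $d\ge2$ and $W=\{1,\dots,k\}$. A vocabulary is *monotone* if $x\in V_u$, $y\in V_v$ and $x\le y$ coordinatewise imply $u\le v$. The monotone prototype vocabularies form a rich domain.

To see this, fix $x\in X$ and a set $T$ of two or three words. Put $q_w=(w^2,w,\dots,w)$ and

$$h_w(y)=q_w\cdot(y-x)-\varepsilon\,\mathbf 1_{w\notin T}.\tag{2}$$

Each $q_w$ is a vertex of the convex hull of these vectors, so all words are active for small $\varepsilon>0$. The object $x$ is a border point or a junction for the words in $T$. The gradients increase strictly with $w$ in every coordinate, so $h$ and all nearby scores represent monotone vocabularies. The differences $h_u-h_v$ and $h_v-h_w$ can be perturbed independently, which gives freedom.

**Example 3 (shared exemplars).** Let $d\ge3$ and fix distinct objects $e_w$. The prototype vocabularies with $e_w\in V_w$ for all $w$ form a rich domain. Use (2) with $q_w=(e_w-x)/|e_w-x|$, for $x$ outside the finitely many lines through two exemplars. These objects $x$ form a connected dense set.

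### 3.3 Main result

**Theorem 1.**

*(a) Let $d\ge2$ and let $\mathcal D$ be rich. Every rule on $\mathcal D$ that satisfies reinforcement and overwhelming majority is a prototype rule. Its score differences $h^V_u-h^V_v$ are unique up to one positive factor, common to all $V$, $u$ and $v$.*

*(b) On any domain of prototype vocabularies, and for any choice of representing scores, the prototype rule with ties broken by priority satisfies both axioms.*

*Hence, for $d\ge2$, a rich domain admits a rule satisfying both axioms if and only if all its members are prototype vocabularies.*

Part (a) does not describe how ties are broken. In Example 3 ties cannot occur, because $w$ has the strictly highest total score at $e_w$. On that domain the two axioms hold if and only if the rule is a prototype rule.

**Corollary 2.** *Let $d\ge2$ and $|W|\ge3$. No rule satisfies reinforcement and overwhelming majority on the domain of all monotone vocabularies, or on any larger domain.*

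*Proof.* The domain is rich by Example 2. Place the origin in $X$ and consider the monotone vocabulary from Example 1, with extents $\{x_1<0\}$, $\{x_1>0>x_2\}$ and $\{x_1,x_2>0\}$ for the words $1,2,3$. If $h$ represented it, both $h_2-h_1$ and $h_3-h_1$ would be multiples of $x_1$. But $h_3-h_2$ must be a positive multiple of $x_2$. ∎

### 3.4 Borders and junctions

The proof of Theorem 1 rests on two local results that do not assume richness. In both, $d\ge2$ and $f$ satisfies the two axioms on $\mathcal D$. A *family* $S$ assigns a function $S_V\in\mathrm{Aff}$ to each $V\in\mathcal D$, and we write $S_A=\sum_{V\in A}S_V$.

The first result says that a free border is aggregated by adding affine functions.

**Proposition 3.** *Let $x_0$ lie on a free border between $u$ and $v$ in $V^\circ\in\mathcal D$. There are an open ball $U\subseteq X$ around $x_0$, a finite set $E_0$ named by $V^\circ$, and a nonzero family $S$ with the following properties.*

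*(a) For every committee $A$, $S_A\ge0$ on $f(A)_u\cap U$ and $S_A\le0$ on $f(A)_v\cap U$. The inequalities are strict when $A$ has one member.*

*(b) Any family that satisfies these weak inequalities on some nonempty open subset of $U$ is a nonnegative multiple of $S$.*

*(c) If $f(A)$ agrees with $V^\circ$ on $E_0$, then it uses exactly the words $u,v$ on $U$, and $S_A$ is a nonnegative multiple of the function separating $u$ from $v$ in $f(A)$. The multiple is positive when $A$ has one member.*

The second links the three families at a junction. The essential point is that the coefficients do not depend on the vocabulary.

**Proposition 4.** *Let $V^\circ$ have a free junction of $u,v,w$. Let $P,Q,R$ be families given by Proposition 3 at points of its borders for $(u,v)$, $(v,w)$ and $(w,u)$. Then $\alpha P+\beta Q+R=0$ for some constants $\alpha,\beta>0$.*

The proofs are in Appendices A.2 and A.3.

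*Proof of Theorem 1.* (a) Fix two words $u,v$ and apply Proposition 3 at every point of the connected dense set given by richness. By Proposition 3(b), the families for overlapping balls are positive multiples of each other. So a single family $S^{uv}$ works on all the balls. Their union is dense and extents are open, hence

$$S^{uv}_A\ge0\ \text{ on } f(A)_u,\qquad S^{uv}_A\le0\ \text{ on } f(A)_v. \tag{3}$$

A nonzero affine function that is nonnegative on an open set is positive there. Thus (3) is strict when $A$ has one member. We may take $S^{vu}=-S^{uv}$. By Proposition 3(b) again, the family obtained at any point of any free border between $u$ and $v$ is a positive multiple of $S^{uv}$.

Fix a word $o$ and put $T_u=S^{uo}$ for $u\ne o$. Write $\sim$ for equality up to a positive factor. By Proposition 4, for distinct $u,v\neq o$ there is $\rho_{uv}>0$ with

$$S^{uv}\sim T_u-\rho_{uv}T_v .$$

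Any two families $T_u,T_v$ are linearly independent, as one sees by evaluating them at a vocabulary with a junction of $o,u,v$. Hence $\rho_{vu}=1/\rho_{uv}$.

Any three are also independent. Otherwise they satisfy a relation with three nonzero coefficients, two of which have the same sign. After relabeling, $\pm T_w=aT_u+bT_v$ with $a,b>0$. Evaluate at a vocabulary with a junction of $o,u,w$. On its border between $o$ and $w$, (3) gives $T_w=0$ and $T_u,T_v\le0$. So $T_u$ vanishes on this border, and two borders of the junction span the same hyperplane. This is a contradiction.

By Proposition 4, the families $S^{uv},S^{vw},S^{wu}$ are dependent. The independence of $T_u,T_v,T_w$ then forces $\rho_{uv}\rho_{vw}\rho_{wu}=1$. Therefore $\rho_{uv}=c_v/c_u$ for some positive numbers $c_u$. (With two words, take $c_u=1$.)

Set $h_o=0$ and $h_u=c_uT_u$. Then $h_u-h_v\sim S^{uv}$ for every pair. By (3), $f(A)$ only uses words of maximal total score. By strictness and (1), $h^V$ represents $V$. So $f$ is a prototype rule.

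If $g$ is another system of scores for $f$, Proposition 3(b) gives $g_u-g_v=c_{uv}(h_u-h_v)$, where $c_{uv}>0$ because $g^V$ represents $V$. Add these equations around a triple of words. Since $h_u-h_v$ and $h_v-h_w$ are independent, all the $c_{uv}$ coincide.

(b) Under priority, $x\in f(A)_w$ if and only if, for each $u\ne w$, either $h^A_u(x)<h^A_w(x)$, or $h^A_u=h^A_w$ identically and $w$ precedes $u$. These sets form a vocabulary. If the condition holds for $A$ and for $B$, it holds for $A+B$. Finally, if $x\in V_w$, then $w$ is the unique maximizer of $nh^V(x)+h^A(x)$ for large $n$. ∎

## 4. Planar vocabularies

A rich domain allows wide disagreement. One may hope that agents who agree on many exemplars, and on which words are adjacent, can always be accommodated. In the plane, this depends on a simple feature of the vocabulary.

Let $d=2$ and let $X$ be bounded. A vocabulary is *generic* if all words are active and every point common to the closures of three extents is a junction in $X$. Each nonempty border is then a segment whose ends are junctions or points of $\partial X$. No two borders share an end on $\partial X$, and all angles at a junction are smaller than $\pi$. A word is *enclosed* if the closure of its extent lies in $X$.

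For a generic $V$ and a finite set $E$ named by $V$, let $\mathcal D(V,E)$ be the set of generic vocabularies that agree with $V$ on $E$ and have the same adjacent pairs and the same enclosed words. A large set $E$ makes this domain an arbitrarily small neighborhood of $V$.

**Theorem 5.** *Let $X\subset\mathbb R^2$ be bounded, let $V$ be generic, and let $E$ be any finite set named by $V$. The domain $\mathcal D(V,E)$ admits a rule satisfying reinforcement and overwhelming majority if and only if $V$ has no enclosed word.*

*Proof.* Sufficiency is the classical lifting argument of Maxwell. Take any member of the domain. With no enclosed word, its borders form a forest. At each junction the angles are smaller than $\pi$, so the three separating functions $\ell_{uv},\ell_{vw},\ell_{wu}$ satisfy a linear relation with positive coefficients. Working along each tree, scale them so that $\ell_{vu}=-\ell_{uv}$ and $\ell_{uv}+\ell_{vw}+\ell_{wu}=0$ at every junction.

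Since $X$ is simply connected, there are affine functions $h_w$ with $h_u-h_v=\ell_{uv}$ for all adjacent pairs. The function equal to $h_w$ on $V_w$ extends continuously to $X$ and bends strictly upward across every border. It is therefore convex, and $h$ represents the vocabulary. Theorem 1(b) applies.

For necessity, note that we may move the junctions of $V$ slightly, and slide the outer ends of its borders slightly along $\partial X$, without leaving the domain. Indeed, no crossings appear and all angles at junctions stay below $\pi$. Hence every junction of $V$ is free.

Suppose that $w$ is enclosed and that a rule exists. The extent of $w$ is a polygon whose sides are its borders with words $u_1,\dots,u_m$, indexed cyclically. Call the border between $u_j$ and $u_{j+1}$ the $j$-th *spoke*. Let $T^j$ be the family given by Proposition 3 at a point of the $j$-th side, for the pair $(w,u_j)$. By Propositions 3(c) and 4, there are constants $\rho_j>0$ with the following property. In every sufficiently small perturbation $V'$ of $V$, including $V$ itself, the function $T^j_{V'}$ separates $w$ from $u_j$, and the $j$-th spoke lies on the line

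$$T^j_{V'}=\rho_jT^{j+1}_{V'}.\tag{4}$$

Let $y$ be the far end of the first spoke. At most one other spoke ends at $y$. Otherwise all three borders at $y$ would lie within the angle, smaller than $\pi$, under which the polygon is seen from $y$. Move $y$ slightly off the line of the first spoke. Do so along the other spoke if there is one, and along $\partial X$ if $y\in\partial X$. The resulting $V'$ has the same polygon, and only its first spoke lies on a new line.

The sides are unchanged, so $T^j_{V'}=c_jT^j_V$ with $c_j>0$. By (4), $c_j=c_{j+1}$ for every $j\ne1$. Going around the polygon gives $c_1=c_2$. Then (4) says that the first spoke has not changed its line, a contradiction. ∎

This obstruction is specific to the plane. For $d\ge3$, every simple cell decomposition of $\mathbb R^d$ into convex polyhedra is a power diagram (Davis, 1959; Aurenhammer, 1987b), so Theorem 1(b) applies to these vocabularies.

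## 5. Majorities and manipulation

On the line, the median rule for an odd number of agents upholds any name given by a majority, and no $p$-rule rewards misreporting. We consider weak versions of these two properties. The first asks only that, in committees of some size, a lone dissenter cannot overrule everybody else.

**Near-unanimity.** There is $n\ge1$ such that $f(nV+V')=V$ for all $V,V'\in\mathcal D$.

The second asks that an agent cannot obtain her own name for an object by lying, when the truth would not obtain it.

**Strategy-proofness for objects.** If $x\in V_w$ and $x\in f(A+V')_w$, then $x\in f(A+V)_w$.

**Proposition 6.** *Let $d\ge2$ and suppose that some member of $\mathcal D$ has a free border. A rule that satisfies reinforcement and overwhelming majority violates both near-unanimity and strategy-proofness for objects.*

*Proof.* We use the notation of Proposition 3 and only vocabularies that agree with $V^\circ$ on $E_0$. By reinforcement, the outcome for any committee $A$ formed from them also agrees on $E_0$. By Proposition 3(c) and (1), it names $x\in U$ by $u$ if $S_A(x)>0$ and by $v$ if $S_A(x)<0$.

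By freedom, choose $V,V',V''$ whose borders between $u$ and $v$ span distinct hyperplanes, where $V$ and $V'$ name $x_0$ by $u$ and $V''$ names it by $v$.

We have $S_{V^\circ}(x_0)=0>S_{V''}(x_0)$. So $f(nV^\circ+V'')$ names $x_0$, and hence a whole neighborhood of it, by $v$. This holds for every $n$, and near-unanimity fails.

Next choose $x$ near $x_0$ such that $S_V(x)\ne S_{V'}(x)$ and both values are irrational multiples of $S_{V''}(x)<0$. Say $0<S_V(x)<S_{V'}(x)$. The numbers $mS_V(x)+nS_{V''}(x)$ with $m,n\ge1$ are dense in $\mathbb R$. Thus some $A=mV+nV''$ satisfies $-S_{V'}(x)<S_A(x)<-S_V(x)$. An agent with vocabulary $V$ who joins $A$ obtains the name $v$ for $x$ by reporting $V$, and her own name $u$ by reporting $V'$. ∎

## A. Appendix

### A.1 Preliminaries

Finitely many exemplars suffice to keep a word away from a place where it is not present.

**Lemma 1.** *Let all words be active in $V$ and let $x_0\in X$. There are a finite set $E$ named by $V$ and a ball around $x_0$ on which every vocabulary that agrees with $V$ on $E$ uses only words present at $x_0$ in $V$.*

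*Proof.* Suppose that $w$ is not present at $x_0$. Let $y$ range over a ball in $V_w$. For small $t>0$, the points $(1-t)x_0+ty$ form an open set disjoint from $V_w$. So one of them has a name $w'\neq w$. Put in $E$ the corresponding $y$ and the vertices of a small simplex in $V_{w'}$ that has this point in its interior.

For $x$ near $x_0$, the point $(1-t)x+ty$ stays in the simplex. By convexity, a vocabulary that agrees with $V$ on $E$ cannot name $x$ by $w$. Repeat for each such $w$. ∎

The next lemma is a finite form of the fundamental theorem of projective geometry. Recall that $\sim$ means equality up to a positive factor.

**Lemma 2.** *Let $d\ge2$ and $F=\{0,1,2\}^d$. Let $F^*$ be the set of averages of at most three distinct points of $F$.*

*(a) Let $s$ map $F^*$ to a real vector space. Suppose that non-collinear triples have linearly independent images, and that $s(y)$ is a combination of $s(x)$ and $s(z)$ with positive coefficients whenever $y$ is strictly between $x$ and $z$. Then some affine map $S$ satisfies $S(p)\sim s(p)$ for all $p\in F$.*

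*(b) Let $S,S'$ be affine maps with $S'(p)=c(p)S(p)$ at the vertices of a $d$-dimensional parallelepiped. Suppose that $S$ sends three vertices of each two-dimensional face to independent vectors. Then $c$ is constant and $S'=cS$.*

*Proof.* (a) For distinct $p,q\in F$, define $\rho(p,q)>0$ by $s(\frac{p+q}2)\sim s(p)+\rho(p,q)s(q)$. Then $\rho(q,p)=1/\rho(p,q)$.

The centroid of a non-collinear triple $p,q,r$ lies between each vertex and the opposite midpoint. So its image is $\alpha s(p)+\beta s(q)+\gamma s(r)$, with $\rho(p,q)=\beta/\alpha$, $\rho(q,r)=\gamma/\beta$ and $\rho(p,r)=\gamma/\alpha$. Hence $\rho(p,q)\rho(q,r)=\rho(p,r)$. This identity extends to collinear triples by using a fourth point off their line.

Therefore $\rho(p,q)=c(q)/c(p)$ for a positive function $c$. Put $S=cs$ on $F$. Then $S(p)+S(q)\sim s(\frac{p+q}2)$, and $S(p)+S(q)+S(r)\sim s(\frac{p+q+r}3)$ for non-collinear triples.

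Let $pq$ and $p'q'$ be the diagonals of a nondegenerate parallelogram in $F$ with center $m$. Write $S(p)+S(q)=\lambda s(m)$ and $S(p')+S(q')=\lambda's(m)$. The two diagonal lines contain at most six points of $F$, so some $r\in F$ lies on neither. The triangles $pqr$ and $p'q'r$ have the same centroid. Thus $\lambda s(m)+S(r)\sim\lambda's(m)+S(r)$, and independence gives $\lambda=\lambda'$. It follows that the increment of $S$ along a unit step in a coordinate direction does not depend on the starting point. So $S$ is affine.

(b) On a two-dimensional face with diagonals $pq$ and $p'q'$, the relation $S(p)+S(q)=S(p')+S(q')$ is, up to scale, the only one among these four vectors. Since $S'$ satisfies it too, $c$ is constant on the face. Hence it is constant on all the vertices. ∎

Finally, we treat committees as vectors. Let $f$ satisfy both axioms. Committees drawn from $V^1,\dots,V^r$ are the nonzero points of $\mathbb N^r$, with unit vectors $e_1,\dots,e_r$. Since $f(nA)=f(A)$, the rule extends to the nonzero points of $\mathbb Q^r_+$.

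Prescribe names for finitely many objects, and let $K$ be the set of rational $a$ for which $f(a)$ gives these names. By reinforcement, $K$ is closed under positive rational combinations. Hence:

**(K1)** $K$ contains every rational point of its convex hull.

If $e_i\in K$, overwhelming majority puts the $r$ independent vectors $ne_i+e_j$, $1\le j\le r$, in $K$ for all large $n$. Hence:

**(K2)** if $e_i\in K$, then for large $n$ the set $K$ contains all rational points of the nonempty open cone generated by these vectors.

### A.2 Proof of Proposition 3

Let $\ell$ separate $u$ from $v$ in $V^\circ$. Lemma 1 gives a finite set $E$ and a ball $U_1\subseteq X$ around $x_0$ on which any vocabulary that agrees with $V^\circ$ on $E$ uses only $u$ and $v$. By freedom, there is an open neighborhood $\mathcal L$ of $\ell$ such that each $\ell'\in\mathcal L$ separates $u$ from $v$ in some member of $\mathcal D$ that agrees with $V^\circ$ on $E$. By (1), this member names the objects of $U_1$ according to the sign of $\ell'$.

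For each naming of finitely many rational objects that occurs in $\mathcal D$, select one member of $\mathcal D$ that gives it. Let $\mathcal C_0$ be the resulting countable set. Every named object lies in a rational simplex inside its extent. So any naming of finitely many objects that occurs in $\mathcal D$ also occurs in $\mathcal C_0$. Call a member of $\mathcal C_0$ a *test vocabulary* if it agrees with $V^\circ$ on $E$.

Call a line *good* if some member of $\mathcal L$ vanishes on it. Since $\mathcal L$ is open, two distinct objects of $U_1$ on a good line receive all four pairs of names in $\{u,v\}^2$ from test vocabularies.

In Steps 1–4 we work with a countable set $\mathcal C=\{V^1,V^2,\dots\}$ such that $\mathcal C_0\subseteq\mathcal C\subseteq\mathcal D$. An object of $U_1$ is *regular* if it lies on a good line and is named by $f(A)$ for every committee $A$ drawn from $\mathcal C$. The second condition excludes only a subset of countably many hyperplanes.

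**Step 1: each regular object $x$ determines a linear functional $s(x)$.** Take $r$ so large that $V^1,\dots,V^r$ include test vocabularies that name $x$ by $u$ and by $v$. Let $K_u$ and $K_v$ be the sets of rational $a$ for which $f(a)$ gives $x$ these names. By (K1) and (K2), their convex hulls have nonempty disjoint interiors. So there is a nonzero $s(x)\in\mathbb R^r$ with

$$s(x)\cdot a\ge0\ \text{ on }K_u,\qquad s(x)\cdot a\le0\ \text{ on }K_v.\tag{5}$$

Let $O$ be the interior of the convex hull of the rational $a$ for which $f(a)$ agrees with $V^\circ$ on $E$. By (K1), every rational $a\in O$ belongs to $K_u\cup K_v$. Thus, for rational $a\in O$,

$$s(x)\cdot a>0\ \Rightarrow\ x\in f(a)_u,\qquad s(x)\cdot a<0\ \Rightarrow\ x\in f(a)_v.\tag{6}$$

Both signs occur on $O$, by (K2) applied to the test vocabularies. So the kernel of $s(x)$ meets $O$. By (6), any vector satisfying (5) vanishes on this part of the kernel, and is therefore a nonnegative multiple of $s(x)$.

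Some coordinate $s_j(x)$ is negative. If $V^i$ names $x$ by $u$, then $ne_i+e_j\in K_u$ for large $n$, so $s_i(x)>0$. Symmetrically, $s_i(x)<0$ if $V^i$ names $x$ by $v$.

The vectors obtained for different $r$ can thus be scaled to extend one another. They define $s(x)\in\mathbb R^{\mathcal C}$.

**Step 2: $s$ preserves independence and betweenness along good lines.** Distinct regular objects on a good line have independent images, because all four pairs of signs occur among their coordinates.

Let $x,y,z$ be regular and non-collinear, with the line $yz$ good. Some member of $\mathcal L$ vanishes at $y$ and $z$ but not at $x$. Perturbing it gives test vocabularies with a fixed name for $x$ and all four pairs of names for $y,z$. Suppose that $\alpha s(x)+\beta s(y)+\gamma s(z)=0$. After changing the overall sign if necessary, one of these test vocabularies makes all three terms nonnegative, and each term is positive unless its coefficient is zero. Hence $\alpha=\beta=\gamma=0$.

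Now let $x,y,z$ be regular objects on a good line, with $y$ strictly between $x$ and $z$. For large $r$, (K2) shows that the image of $O$ under $a\mapsto(s(x)\cdot a,\,s(z)\cdot a)$ meets all four open quadrants. Being convex, it contains the origin. So both functionals vanish at some $a_0\in O$.

If both are positive at a rational $a\in O$, then $f(a)$ names $x$ and $z$ by $u$. By convexity it names $y$ by $u$, so $s(y)\cdot a\ge0$. Likewise $s(y)\cdot a\le0$ if both are negative. By density these implications hold throughout $O$. Applied near $a_0$, they give $s(y)\cdot a_0=0$, and then $s(y)\cdot b\ge0$ for every $b$ with $s(x)\cdot b>0$ and $s(z)\cdot b>0$.

By Farkas' lemma, $s(y)$ is a nonnegative combination of $s(x)$ and $s(z)$. By pairwise independence, the coefficients are positive and do not depend on $r$.

**Step 3: $s$ can be rescaled to an affine map.** Step 2 only covers good lines, so we choose a very thin grid. Let $\theta$ be a unit vector parallel to $\{\ell=0\}$; it exists because $d\ge2$. Every line that passes near $x_0$ in a direction near $\pm\theta$ is good.

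Choose $t\in\mathbb R^d$ not orthogonal to any nonzero difference of points of $F^*$. The linear map $z\mapsto(t\cdot z)\theta$ sends all these differences to nonzero multiples of $\theta$. Approximate it by an invertible rational matrix, and multiply by a small positive rational number to obtain a matrix $M$. We can arrange that, for every $\xi$ near $x_0$:

- the parallelepiped $\Pi=\xi+M[-1,1]^d$ lies in $U_1$ and contains a fixed ball $U$ around $x_0$;
- every line that meets $\Pi$ in a direction $M(p-q)$, with $p\neq q$ in $F^*$, is good.

Neither $M$ nor $U$ depends on $\mathcal C$. Choose $\xi$ so that $\xi+\mathbb Q^d$ avoids the countably many excluded hyperplanes. All points of this set in $\Pi$ are then regular.

For $j\ge1$, let $G_j$ be the grid obtained by dividing each edge of $\Pi$ into $2^j$ equal parts. By Step 2, Lemma 2(a) applies to every block of $3\times\dots\times3$ consecutive grid points. Neighboring blocks share a grid cell, so Lemma 2(b) yields one affine map for all of $G_j$. Applied to the vertices of $\Pi$, it also shows that the maps for different $j$ agree up to a positive factor.

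We obtain an affine map $S:\mathbb R^d\to\mathbb R^{\mathcal C}$ with $S(x)\sim s(x)$ on $G=\bigcup_jG_j$, a dense subset of $\Pi$. Its coordinates are the functions $S_V$ for $V\in\mathcal C$.

**Step 4: properties (a) and (b) hold on $\mathcal C$.** The weak inequalities in (a) follow from (5), because $G$ is dense and extents are open. For one-member committees they are strict on $G$ by Step 1. They are then strict on the open sets $V_u\cap U$ and $V_v\cap U$.

Let $S'$ satisfy the weak inequalities on a nonempty open subset of $U$. This subset contains a grid cell. By the uniqueness in Step 1, $S'$ is a nonnegative multiple of $S$ at each vertex of the cell. Lemma 2(b) gives (b).

**Step 5: conclusion.** By (a) and (b), enlarging $\mathcal C$ changes the family on the old set only by a positive factor. Normalize all these families to coincide on $\mathcal C_0$. They then define one family on $\mathcal D$. It satisfies (a) and (b), because every committee is drawn from some $\mathcal C$.

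For (c), form $E_0$ by adding to $E$ one object of $V^\circ_u\cap U$ and one of $V^\circ_v\cap U$. If $f(A)$ agrees with $V^\circ$ on $E_0$, it uses exactly $u$ and $v$ on $U$. Its separating function $\ell'$ changes sign in $U$ and determines the names there. By (a), $S_A$ has weakly the same signs as $\ell'$ on $U$, so it is a nonnegative multiple of $\ell'$. For one-member committees, strictness makes the multiple positive. ∎

### A.3 Proof of Proposition 4

Let $z$ be the junction. Lemma 1 gives a finite set $E$ and a ball $U$ around $z$ on which any vocabulary that agrees with $V^\circ$ on $E$ uses only $u,v,w$. Enlarge $E$ to include the three sets $E_0$ attached to $P,Q,R$. Extend $P,Q,R$ to linear maps into $\mathrm{Aff}$, defined on the space $L$ of finite formal real combinations of members of $\mathcal D$.

**Step 1: $P_a,Q_a,R_a$ are dependent for every $a\in L$.** Suppose that $f(a)$ agrees with $V^\circ$ on $E$. By Proposition 3(c),

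$$R_a\le0\le P_a\text{ on }f(a)_u,\qquad P_a\le0\le Q_a\text{ on }f(a)_v,\qquad Q_a\le0\le R_a\text{ on }f(a)_w .$$

These three extents are dense in $U$. Hence

$$P_a,\ Q_a,\ R_a\text{ are nowhere in $U$ all positive or all negative.}\tag{7}$$

Take any finite list of vocabularies beginning with $V^\circ$. By (K2), property (7) holds at the rational points of the open cone generated by the vectors $ne_1+e_j$, for large $n$. The functions $P_{V^\circ}$ and $Q_{V^\circ}$ vanish at $z$ and have independent gradients. So, for large $n$ and all $a$ in this cone, $P_a$ and $Q_a$ have independent gradients and a common zero in $U$.

For rational $a$ in the cone, $R_a$ must vanish at every such common zero, since otherwise (7) would fail nearby. Thus $R_a$ is a combination of $P_a$ and $Q_a$. A polynomial that vanishes at the rational points of an open set is zero, so

$$P_a\wedge Q_a\wedge R_a=0\qquad\text{for all }a\in L.\tag{8}$$

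**Step 2: the coefficients are constant.** Let $Z\subseteq\mathrm{Aff}^2$ be the image of $(P,Q)$. By freedom and Proposition 3(c), for every $(p,q)$ near $(P_{V^\circ},Q_{V^\circ})$ the space $Z$ contains $(\lambda p,\mu q)$ for some $\lambda,\mu>0$. In particular, $P$ and $Q$ are onto.

Moreover, the smooth map $Z\times\mathbb R\to\mathrm{Aff}^2$ given by $((p,q),t)\mapsto(p,tq)$ has an image with nonempty interior. So $\dim Z\ge2d+1$. It follows that:

- $P$ has rank at least $d\ge2$ on $\ker Q$, and so does $Q$ on $\ker P$;
- $\ker P+\ker Q$ has codimension $2d+2-\dim Z\le1$ in $L$.

Let $b\in\ker Q$. The coefficient of $t^2$ in (8), evaluated at $a+tb$, gives $P_b\wedge Q_a\wedge R_b=0$. Since $Q_a$ is arbitrary and $\dim\mathrm{Aff}\ge3$, we get $P_b\wedge R_b=0$. If two linear maps have dependent values everywhere and the first has rank at least two, the second is a constant multiple of the first. Hence $R=-\alpha P$ on $\ker Q$ for some constant $\alpha$. Similarly, $R=-\beta Q$ on $\ker P$.

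The map $\alpha P+\beta Q+R$ vanishes on $\ker P+\ker Q$. So it has the form $a\mapsto\varphi(a)g$, with $\varphi$ linear and $g\in\mathrm{Aff}$. If $\varphi\ne0$, then (8) gives $P_a\wedge Q_a\wedge g=0$ identically. Then $p\wedge q\wedge g=0$ for an open set of pairs $(p,q)$, which forces $g=0$. In either case, $\alpha P+\beta Q+R=0$.

**Step 3: the coefficients are positive.** Evaluate at $V^\circ$. The three borders span distinct hyperplanes, so $\alpha,\beta\ne0$. If $\alpha<0$, take an object near $z$ where $P_{V^\circ}$ is positive and $Q_{V^\circ}$ is positive but much smaller. Then $R_{V^\circ}$ is positive too, contrary to (7). So $\alpha>0$, and likewise $\beta>0$. ∎

### A.4 Independence of the assumptions

None of the four assumptions in Theorem 1(a) can simply be omitted.

1) *Overwhelming majority.* Fix a linear order on $\mathcal D$ and select the highest vocabulary reported. This rule satisfies reinforcement on every domain, including the one in Corollary 2.

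2) *Reinforcement.* Select a most frequently reported vocabulary. This rule satisfies overwhelming majority on every domain.

3) *Richness.* On a domain with a single vocabulary, the constant rule satisfies both axioms, whether or not that vocabulary has prototypes.

4) *Dimension.* On the line, the monotone vocabularies with two active words form a rich domain, and the lower median of the endpoints satisfies both axioms. It is not a prototype rule, because under a prototype rule a lone dissenter always moves the endpoint.
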